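# The Count Loss of Total Variation Regularization in Positron Emission Tomography

Claude

*Autonomous unpublished manuscript*

**Keywords:** Positron Emission Tomography, Total Variation, Count Loss, Parameter Choice

**AMS classifications:** 44, 62, 65

## Abstract

A total variation (TV) regularized PET image contains fewer counts than were detected. We determine how many are lost, as a function of the regularization weight $\alpha$ and the number $N$ of counts. The scanner is planar with ideal detectors. The object has bounded variation, is bounded above and below on a disc, and vanishes outside it. The mesh size is $h\le N^{-2/3}$, and $\sqrt{h/N}\le\alpha\le1$. For large $N$ and with high probability, the loss is of exact order $N\alpha+N^{-2}\alpha^{-4}$ when $\alpha\ge N^{-2/3}$. For smaller weights it is $\min(N,1/\alpha)$ up to logarithmic factors. Thus the least possible loss is of order $N^{2/5}$. We also show that choosing the dyadic weight in this range that loses the fewest counts gives the minimax $L^1$ rate $N^{-1/5}$, with no logarithmic factor.

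## 1 Introduction

Maximum likelihood reconstruction in positron emission tomography (PET) preserves counts: the total activity of the image equals the number of detected events [16]. Jonsson, Huang and Chan [11] added a TV penalty to the likelihood. At the end of their Section 3 they observe that this destroys the balance. They give an identity for the deficit and report a relative size of about $10^{-3}$ in their computations. They choose the weight $\alpha$ by trial and error.

We ask how small this deficit can be made, and whether it tells us how to choose $\alpha$. The deficit is $\alpha$ times the total variation of the reconstruction, so one might expect it to decrease with $\alpha$. On a fine mesh it does so only until $\alpha$ reaches the order $N^{-3/5}$. Below that value the image fits the noise, and its variation grows much faster than $1/\alpha$. We prove upper and lower bounds that describe the whole curve. Its minimum lies at a statistically optimal weight, which leads to a simple rule: compute the reconstructions for a sequence of weights and keep the brightest one.

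Next we describe earlier work. Strong and Chan [17] computed the loss of contrast caused by TV denoising for simple shapes. Our model of an ideal scanner is that of Johnstone and Silverman [10], who found minimax rates over Sobolev type classes. Wavelet estimators for Poisson tomography are analyzed in [4], and the regularization theory for Poisson data is surveyed in [7]. The closest result for bounded variation that we know is due to del Álamo and Munk [6]. They minimize TV under a multiscale constraint in Gaussian white noise, and for the planar Radon transform obtain the rate $N^{-1/5}\log N$. For the $L^1$ error, and objects bounded below on a disc, we obtain $N^{-1/5}$ from the count data with the ordinary penalized likelihood.

Many rules for choosing $\alpha$ are known. The Poisson discrepancy principle [2] uses the data misfit. The rules in [15] and [8] combine the misfit and the penalty. Convergence proofs for heuristic rules with convex penalties [9, 12] assume conditions on the noise. We have not found the count loss used as a rule, nor a lower bound for it that accounts for the noise.

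The proofs use several known ideas. Replacing the log likelihood ratio by a bounded ratio is a device for convex models from [20]. Bounding an estimator from both sides by comparing suprema of the noise is in the spirit of [5]. The entropy estimate rests on the theorem of Ball and Pajor [1].

Section 2 sets up the model and Section 3 states the results. Section 4 proves the law for the count loss, and Section 5 proves that the rule is optimal. The probabilistic tools are stated in the appendix.

**Notation:** $TV(v)$ is the total variation of $v$ over $\mathbf R^2$. We write $A\asymp B$ if $cB\le A\le CB$ for positive constants $c,C$. A number is dyadic if it is an integer power of 2.

## 2 Mathematical Formulation of the Count Loss

Let $D$ be the unit disc and $\Omega=[-2,2]^2$. Lines are written $\ell=\{x;\ x\cdot e_\theta=s\}$, with $e_\theta=(\cos\theta,\sin\theta)$ and $\theta\in[0,\pi)$. They carry the measure $d\ell=\pi^{-1}d\theta\,ds$. The projection $Pv(\ell)=\int_\ell v$ satisfies $\int Pv\,d\ell=\int v$.

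Fix $0<a<1/\pi<b$ and $K\ge3$. Let $\mathcal F$ be the set of probability densities $f$ with
$$a\le f\le b\ \text{ on } D,\qquad f=0\ \text{ outside } D,\qquad S:=TV(f)\le K .$$
Since $1=-\frac12\int x\cdot\nabla f$, we have $S\ge2$. The data are $N$ independent lines $\ell_1,\dots,\ell_N$ with density $p=Pf$. This is the Poisson model conditioned on the total count. We have
$$2a\sqrt{1-s^2}\le p\le 2b\quad(|s|<1),\qquad p=0\quad(|s|>1).\tag{1}$$
Put
$$\mu(Y)=\int Yp\,d\ell,\qquad \mu_N(Y)=\frac1N\sum_{i=1}^NY(\ell_i),\qquad \nu_N=\mu_N-\mu .$$

Divide $\Omega$ into squares of dyadic side $h$, and cut all squares along the same diagonal. Let $V_h$ be the cone of continuous, non-negative, piecewise linear functions that vanish on $\partial\Omega$, extended by zero. A reconstruction $\lambda_\alpha$ is any minimizer over $V_h$ of
$$L_\alpha(\lambda)=\alpha\,TV(\lambda)+\int\lambda-\sum_{i=1}^N\log P\lambda(\ell_i).$$
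Minimizers exist by coercivity. This is functional (2) of [11] with smoothing parameter $\beta=0$, zero boundary values, and exact lines in place of detector tubes. The **count loss** is
$$\Delta(\alpha)=N-\int\lambda_\alpha .$$
Throughout we write $u=\lambda_\alpha/N$ and $T=TV(u)$. The first identity below is the case $\beta=0$ of the one in [11].

**Lemma 2.1** *We have $\int u+\alpha T=1$, so that $\Delta(\alpha)=N\alpha T$. For every $w\in V_h$,*
$$\mu_N(Pw/Pu)\le\int w+\alpha\,TV(w).\tag{2}$$
*Moreover $1/(2+\alpha)\le T\le1/\alpha$, and $T$ is non-increasing in $\alpha$.*

*Proof.* The function $u$ minimizes $\alpha TV(u)+\int u-\mu_N(\log Pu)$. Differentiating along $tu$ at $t=1$ gives the identity. Comparing with $u+tw$, using $TV(u+tw)\le T+t\,TV(w)$, and letting $t\downarrow0$ gives (2). The bounds on $T$ follow from the identity and from $0\le\int u=-\int x_1\partial_1u\le2T$. Adding the minimality inequalities for two weights gives $(\alpha'-\alpha)(T-T')\ge0$. ∎

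On a fixed mesh $T\le C/h$, so $\Delta(\alpha)\to0$ as $\alpha\to0$. In that limit it is the mesh that regularizes. We therefore call $\alpha$ **admissible** if
$$\sqrt{h/N}\le\alpha\le1 .$$
Weights above 1 lose at least $N/3$ counts, by Lemma 2.1.

## 3 The Count Loss Law and the Brightest Reconstruction

**Theorem 3.1** *Let $f\in\mathcal F$, $N\ge N_0(a,b,K)$ and $h\le N^{-2/3}$. With probability at least $1-1/N$, the following hold for all admissible $\alpha$ and all minimizers, with constants depending only on $a,b,K$.*

(i) *If $\alpha\ge N^{-2/3}$, then*
$$\Delta(\alpha)\asymp N\alpha+N^{-2}\alpha^{-4}.$$

(ii) *If $\alpha\le N^{-2/3}$, then*
$$c\,(\log N)^{-6}\le\frac{\Delta(\alpha)}{\min(N,1/\alpha)}\le C(\log N)^4 .$$

*In particular, the infimum of $\Delta(\alpha)$ over admissible weights is of order $N^{2/5}$.*

There are thus four regimes.

| Admissible weight | Counts lost |
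|---|---|
| $N^{-3/5}\le\alpha\le1$ | $N\alpha$ |
| $N^{-2/3}\le\alpha\le N^{-3/5}$ | $N^{-2}\alpha^{-4}$ |
| $N^{-1}\le\alpha\le N^{-2/3}$ | $1/\alpha$, up to logarithms |
| $\alpha\le N^{-1}$ | $N$, up to logarithms |

The following heuristic explains the exponents. Add to $f$ a pattern with amplitude $A$ and cell size $\rho$, with signs chosen to follow the noise. Per count, the log likelihood gains about $A(N\rho)^{-1/2}-A^2\rho$, and the penalty grows by about $\alpha A/\rho$. The pattern pays for itself when $\rho$ exceeds $N\alpha^2$. At that scale and the best amplitude, about one count is lost per cell, which gives $N^{-2}\alpha^{-4}$. Below $\alpha=N^{-2/3}$, positivity limits the amplitude. Below $\alpha=1/N$, it pays to fit individual lines.

The minimum of the curve can be located from the data.

**Algorithm**

(i) Compute a reconstruction $\lambda_\alpha$ for each admissible dyadic $\alpha$.

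(ii) Return the one with the largest $\int\lambda_\alpha$. Call it $\hat\lambda$, and its weight $\hat\alpha$.

The algorithm does not use $a$, $b$ or $K$.

**Theorem 3.2** *Under the assumptions of Theorem 3.1 the following hold.*

(i) *With probability at least $1-1/N$,*
$$\hat\alpha\asymp N^{-3/5},\qquad \|\hat\lambda/N-f\|_{L^1}\le CN^{-1/5},$$
*with constants depending only on $a,b,K$. The expected error obeys the same bound.*

(ii) *If also $N\ge N_1(f,a,b)$, then on the same event*
$$\hat\alpha\asymp S^{-1/5}N^{-3/5},\qquad\Delta(\hat\alpha)\asymp S^{4/5}N^{2/5},\qquad\|\hat\lambda/N-f\|_{L^1}\le CS^{3/5}N^{-1/5},$$
*with constants depending only on $a,b$.*

(iii) *Every estimator $\tilde f$ satisfies*
$$\sup_{f\in\mathcal F}E\|\tilde f-f\|_{L^1}\ge c(a,b)\,K^{3/5}N^{-1/5}.$$

Part (ii) shows that the rule adjusts to the unknown variation of the object, which a fixed power of $N$ cannot do. The threshold $N_1$ is not claimed to be uniform in $f$.

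## Conclusions

In the model of Section 2, every admissible weight loses at least of order $N^{2/5}$ counts. The weight that loses the fewest also gives the optimal order of error, and it is found by summing the pixels of each reconstruction. The results are asymptotic and concern exact minimizers. They do not cover detector binning, three dimensions, or objects that vanish inside the disc. We have not determined the logarithmic factors in Theorem 3.1(ii).

## 4 Proof of the Count Loss Law

From now on $c$ and $C$ depend only on $a,b$, and $N$ is large in terms of $a,b,K$. We first derive an inequality that compares the reconstruction with any competitor. We then bound how well an image of given variation can fit the noise, and construct competitors that fit it well.

Put
$$\phi(t)=2\,\frac{t-1}{t+1},\qquad\chi(z)=\begin{cases}z-2z^2,&-1\le z\le\frac12,\\0,&z\ge\frac12.\end{cases}$$
On $[0,\infty)$ the function $\phi$ is 4-Lipschitz and bounded by 2. Also $|\chi(z)-\chi(z')|\le5\min(1,|z-z'|)$. For $v\ge0$ define
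$$\psi_v=\phi(Pv/p),\qquad d(v)^2=\int\frac{(Pv-p)^2}{Pv+p}\,d\ell,\qquad G(v)=\mu_N\big(\chi(Pv/p-1)\big),$$
with $0/0=0$ in the integral. Writing $2p=(Pv+p)-(Pv-p)$ gives the first of the relations
$$\mu(\psi_v)=\int v-1-d(v)^2,\qquad\mu(\psi_v^2)\le4d(v)^2,\tag{3}$$
and the second follows from $p\le Pv+p$.

**Lemma 4.1** *For every $w\in V_h$ with $\int w=1$,*
$$\alpha T+d(u)^2+G(w)-\alpha\,TV(w)\le\nu_N(\psi_u).\tag{4}$$

*Proof.* We claim that for $z\ge-1$ and $t>0$,
$$\chi(z)\le\frac{1+z}t-1+\phi(t)=\frac zt+\frac{(1-t)^2}{t(1+t)}.$$
This is clear for $z\ge1/2$. Otherwise we need
$$2z^2+\frac{1-t}t\,z+\frac{(1-t)^2}{t(1+t)}\ge0 .$$
For $t\ge1/7$ the discriminant is non-positive. For $t<1/7$ the expression increases on $z\ge-1$, and its value at $-1$ is $2+\phi(t)\ge0$. This proves the claim.

Take $z=Pw/p-1$ and $t=Pu/p$, and average over the data. By (2) we get $G(w)\le\alpha TV(w)+\mu_N(\psi_u)$. By (3) and Lemma 2.1, $\mu(\psi_u)=-\alpha T-d(u)^2$. ∎

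Let $\mathcal Q_\sigma$ be the partition of $\Omega$ into squares of dyadic side $\sigma$. Let $I_Q(\ell)$ be 1 if $\ell$ meets $Q$ and 0 otherwise, so that $\int I_Q\,d\ell\le2\sigma$.

**Lemma 4.2** *If $v$ is Lipschitz with mean $v_Q$ on a square $Q$, then every line satisfies*
$$\int_{\ell\cap Q}|v-v_Q|\le C\int_Q|\nabla v| .$$

*Proof.* By symmetry we may assume that $\ell$ is a graph over $x_1$ with slope at most 1 in modulus. On each vertical segment of $Q$,
$$\sup|v-v_Q|\le\sigma^{-1}\int|v-v_Q|\,dx_2+\int|\partial_2v|\,dx_2,$$
where $\sigma$ is the side of $Q$. Integrate in $x_1$ and use the Poincaré inequality $\int_Q|v-v_Q|\le C\sigma\int_Q|\nabla v|$. ∎

We next show that an image of small variation cannot fit the noise well.

**Theorem 4.1** *With probability at least $1-N^{-2}$ the following holds. Let $v\ge0$ be Lipschitz and vanish outside $\Omega$, with $\int v\le1$ and $M=\max(1,TV(v))\le N$. Then*
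$$\nu_N(\psi_v)\le\tfrac12d(v)^2+CM^{4/5}N^{-3/5},\tag{5}$$
$$\nu_N(\psi_v)\le C(\log N)^2\sqrt{M/N}.\tag{6}$$

*Proof.* Let $N'$ be the least dyadic number with $N'\ge N$. It suffices to fix a dyadic $M\in[1,N']$ and prove both bounds for all $v$ with $TV(v)\le M$, with failure probability $O(N^{-4})$. Put
$$\tau=(M/N)^{1/4},\qquad W=1_{\{p\ge\tau\}}/p .$$
We use the squares with $1/N'\le\sigma\le1/M$. There are $O(N^2)$ of them.

*Step 1: lines through a square.* Let $\omega(x)=1+\big|\log||x|-1|\big|$. Let $\omega_Q$ be its mean over the concentric square $3Q$. All powers of $\omega$, and also $e^{\omega/2}$, are locally integrable. Jensen's inequality therefore gives
$$\sum_{Q\in\mathcal Q_\sigma}\omega_Q^m\le C_m\sigma^{-2}\quad(m\ge1),\qquad1\le\omega_Q\le C\log N.\tag{7}$$

Consider the integral of $(1-(x\cdot e_\theta)^2)^{-1/2}$ over the angles with $|x\cdot e_\theta|<1$. It equals twice the complete elliptic integral of the first kind with modulus $|x|$ if $|x|<1$. If $|x|>1$ it equals $2/|x|$ times the one with modulus $1/|x|$. Hence it is at most $C\omega(x)$. Since $\sigma I_Q\le P1_{3Q}$, (1) and Fubini's theorem give
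$$\mu(W^2I_Q)\le\frac1\sigma\int_{|s|<1}\frac{P1_{3Q}}p\,d\ell\le C\sigma\omega_Q .$$
We also have $\mu(WI_Q)\le2\sigma$, and $\mu(p<\tau)\le C\tau^3$ by (1).

Now apply Theorem A.1, using $W\le1/\tau$ and $\tau^3\ge N^{-3/4}$. On an event $\mathcal E$ of probability at least $1-N^{-5}$, all our squares satisfy
$$\mu_N(p<\tau)\le C\tau^3,\qquad\mu_N(WI_Q)\le C\Big(\sigma+\frac{\log N}{N\tau}\Big),\qquad\mu_N(W^2I_Q)\le C\Big(\sigma\omega_Q+\frac{\log N}{\sqrt{NM}}\Big).\tag{8}$$

*Step 2: reduction to step functions.* Let $E_\sigma$ be averaging over the squares of $\mathcal Q_\sigma$. Put $\bar v=E_{1/N'}v$ and $\bar\psi_v=1_{\{p\ge\tau\}}\psi_{\bar v}$. By Lemma 4.2, for almost every line,
$$|\psi_v-\bar\psi_v|\le2\cdot1_{\{p<\tau\}}+C\sum_{Q\in\mathcal Q_{1/N'}}WI_Q\int_Q|\nabla v| .$$
Since $M/(N\tau)=\tau^3$, it follows that
$$\mu|\psi_v-\bar\psi_v|\le C\tau^3,\qquad\mu_N|\psi_v-\bar\psi_v|\le C\tau^3\log N\ \text{ on }\mathcal E.\tag{9}$$
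The quantity $\tau^3\log N$ is at most a constant times each of $M^{4/5}N^{-3/5}$ and $(\log N)^2\sqrt{M/N}$. So it is enough to bound $\nu_N(\bar\psi_v)$.

Write $\bar v$ as $E_{1/M}v$ plus the sum of $E_\sigma v-E_{2\sigma}v$ over $1/N'\le\sigma<1/M$. The term that belongs to scale $\sigma$ has $L^1$ norm at most $C\sigma M$. For the first term this follows from $\int v\le1$, and for the others from the Poincaré inequality. Therefore
$$WP\bar v=\sum_\sigma\sum_{Q\in\mathcal Q_\sigma}c_Qx_Q,\qquad x_Q=\frac{WP1_Q}\sigma,\qquad\sum_{Q\in\mathcal Q_\sigma}|c_Q|\le CM.\tag{10}$$
Let $\|\cdot\|_N$ be the norm of $L^2(\mu_N)$. Since $|x_Q|\le\sqrt2\,WI_Q$, on $\mathcal E$ we have
$$\|x_Q\|_N^2\le C\big(\sigma\omega_Q+(NM)^{-1/2}\log N\big).\tag{11}$$
Finally,
$$\bar\psi_v=(\phi+2)(WP\bar v)-2\cdot1_{\{p\ge\tau\}},\tag{12}$$
where $\phi+2$ is 4-Lipschitz and vanishes at 0.

*Step 3: proof of (6).* By (7) and (11), $\|x_Q\|_N^2\le C\log N/M$ on $\mathcal E$. The coefficients in (10) have total modulus at most $CM\log N$. By (12) and Theorem A.2(i), the Rademacher average of the class $\{\bar\psi_v\}$ is on $\mathcal E$ at most
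$$CM\log N\cdot\sqrt{\frac{\log N}M}\cdot\sqrt{\frac{\log N}N}=C(\log N)^2\sqrt{M/N}.$$
Off $\mathcal E$ it is at most 2. Theorem A.2(iii) with $\delta=2$ now gives (6).

*Step 4: entropy.* Put
$$r=(NM^2)^{-1/5},\qquad\epsilon=Mr^{3/2}.$$
Then $\epsilon^2=M^{4/5}N^{-3/5}$ and $N\epsilon^2=r^{-2}$. We have $(NM)^{-1/2}\le rN^{-3/10}$ and $\sigma/r\ge1/(2N)$. So (11) implies
$$\|x_Q\|_N^2\le Cr\,\omega_Q\max\{\sigma/r,\ (\sigma/r)^{1/4}\}.$$

Split the scales into two groups, and assign weights $\gamma_\sigma$ and an exponent $V$ to each:

- For $\sigma\ge r$, take $\gamma_\sigma=(r/\sigma)^{1/2}$ and $V=1$.
- For $\sigma<r$, take $\gamma_\sigma=(\sigma/r)^{1/16}$ and $V=48$.

In each group $\sum_\sigma\gamma_\sigma\le C$. By (10), the contribution of a group to $WP\bar v$ lies in $CM$ times the absolutely convex hull of its vectors $x_Q/\gamma_\sigma$. By (7), the sum of $\|x_Q/\gamma_\sigma\|_N^V$ over the two groups is at most
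$$Cr^{-1/2}\sum_{\sigma\ge r}\sigma^{-1}\qquad\text{and}\qquad Cr^{24}\sum_{\sigma<r}\sigma^{-2}(\sigma/r)^3,$$
respectively. In both cases this is at most $Cr^{V/2-2}$.

By Theorem A.3, the logarithm of the covering number of each contribution at radius $t$ is at most
$$C\big(Mr^{1/2-2/V}/t\big)^{2V/(V+2)}=Cr^{-2}(\epsilon/t)^{2V/(V+2)}.$$
Add the two contributions and use (12). On $\mathcal E$, the covering numbers $\mathcal N(t)$ of $\{\bar\psi_v\}$ in $\|\cdot\|_N$ then satisfy
$$\log\mathcal N(t)\le CN\epsilon^2\max(1,\epsilon/t)^{48/25}.\tag{13}$$

*Step 5: proof of (5).* For $\delta\ge\epsilon$ let $\mathcal G_\delta=\{\bar\psi_v;\ d(v)\le\delta\}$. By (3) and (9), $\mu(g^2)\le C\delta^2$ for $g\in\mathcal G_\delta$. Let $Z$ be the expected Rademacher average of $\mathcal G_\delta$, and let $\hat\delta=\sup_{\mathcal G_\delta}\|g\|_N$.

The exponent in (13) is less than 2. Hence Theorem A.2(ii) gives
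$$Z\le C\epsilon(\epsilon+E\hat\delta)+2N^{-5}.$$
Theorem A.2(iii) gives $E\hat\delta^2\le C(\delta^2+Z)$. So $Z\le C\epsilon(\delta+\sqrt Z)$, which implies $Z\le C\epsilon\delta$.

Since $N\epsilon^2\ge\log N$, Theorem A.2(iii) also shows that $\sup_{\mathcal G_\delta}\nu_N(g)\le C\epsilon\delta$ with probability at least $1-N^{-8}$. We always have $d(v)^2\le2$, so $O(\log N)$ values $\delta=2^k\epsilon$ cover all $v$. Thus
$$\nu_N(\bar\psi_v)\le C\epsilon\big(\epsilon+d(v)\big)\le\tfrac12d(v)^2+C\epsilon^2 .$$
This proves (5). ∎

We now construct the competitors. Put
$$\Gamma(\rho)=\min\{(N\rho)^{-1/2},\ (N\rho^2)^{-1}\}.$$

**Theorem 4.2** *With probability at least $1-N^{-2}$ the following hold.*

(i) *There is $f_h\in V_h$ with $\int f_h=1$, $TV(f_h)\le CS$ and $G(f_h)\ge-CSN^{-2/3}$.*

(ii) *For each dyadic $\rho$ with $\max(h,(\log N)^2/N)\le\rho\le N^{-1/10}$ there is $w\in V_h$ with $\int w=1$ and*
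$$G(w)\ge c\,\Gamma(\rho)-CSN^{-2/3},\qquad TV(w)\le CS+C\,\Gamma(\rho)\sqrt{N/\rho}.$$

*Proof.* Let $H_y$ be the hat function at the node $y$, and give $f_h$ the nodal values $\int fH_y/\int H_y$. Then $f_h\in V_h$, $\int f_h=1$, and $f_h\ge a$ on $\{|x|\le1/2\}$. The Poincaré inequality on patches of triangles gives $TV(f_h)\le CS$ and $\|f_h-f\|_{L^1}\le ChS$.

The function $e_h=\min(1,|Pf_h/p-1|)$ satisfies $\mu(e_h)\le\|f_h-f\|_{L^1}$. Since $h\le N^{-2/3}$, Theorem A.1 gives
$$\mu_N(e_h)\le CSN^{-2/3}.\tag{14}$$
As $G(f_h)\ge-5\mu_N(e_h)$, this proves (i).

For (ii), let $H$ be the hat function at the origin for the mesh of size $\rho$. Let $g_1,\dots,g_m$ be the translates of $H(x)-H(x_1-2\rho,x_2)$ by $4\rho\mathbf Z^2$ that are supported in $\{|x|\le1/2\}$. Then $m\asymp\rho^{-2}$. The $g_k$ are piecewise linear on the mesh $h$ and have non-overlapping supports. Scaling gives
$$\int g_k=0,\quad TV(g_k)\le C\rho,\quad|Pg_k|\le C\rho,\quad\sum_k|Pg_k|\le1,\quad\int(Pg_k)^2d\ell\asymp\rho^3.\tag{15}$$

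For $t\in\mathbf R^m$ let $g=\sum t_kg_k$. Each $g_k$ is the $x_1$-derivative of a function bounded by $C\rho$ and supported in the same $4\rho\times2\rho$ rectangle. Hence $g=\partial_1\Phi$ with $\|\Phi\|_{L^2}\le C\rho^2|t|$, while $\|g\|_{L^2}\le C\rho|t|$. By the Fourier slice theorem [14] and the Cauchy–Schwarz inequality,
$$\int(Pg)^2d\ell=C\int\frac{|\hat g(\xi)|^2}{|\xi|}\,d\xi\le C\|g\|_{L^2}\|\Phi\|_{L^2}\le C\rho^3|t|^2.$$

Let $Y$ be the vector with entries $Y_k=Pg_k/p$. On lines that meet $\{|x|\le1/2\}$ we have $a\le p\le2b$. Hence
$$\mu(Y_k)=0,\qquad\mu(Y_k^2)\asymp\rho^3,\qquad|Y|^2\le C\rho,\qquad\|\mu(YY^t)\|\le C\rho^3 .$$
By Theorem A.1, with probability at least $1-N^{-8}$,
$$\|\mu_N(YY^t)\|\le C(\rho^3+\rho\log N/N).\tag{16}$$

Put $X_k=\mu_N(Y_k)$. Then $EX_k^2\asymp\rho^3/N$. Since $N\rho\ge1$,
$$EX_k^4\le3(EX_k^2)^2+C\rho^5/N^3\le C(EX_k^2)^2.$$
Hölder's inequality gives $E|X_k|\ge c\sqrt{\rho^3/N}$. By (15), changing one line changes $\sum|X_k|$ by at most $C/N$. So Theorem A.4 shows that, except with probability $e^{-c/\rho}$,
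$$\sum_k|X_k|\ge c_1(N\rho)^{-1/2}.\tag{17}$$

Now take $t_k=\operatorname{sign}X_k$ and
$$w=f_h+Ag,\qquad A=c_2\min\{1,(N\rho^3)^{-1/2}\},\qquad c_2\le a/2 .$$
Then $w\in V_h$ and $\int w=1$. The function $z=APg/p$ satisfies $|z|\le1/2$, so
$$\chi(Pw/p-1)\ge z-2z^2-5e_h .$$
By (17), $\mu_N(z)\ge c_1A(N\rho)^{-1/2}$. By (16) and $N\rho\ge(\log N)^2$,
$$\mu_N(z^2)\le CA^2\Big(\rho+\frac{\log N}{N\rho}\Big)\le Cc_2A(N\rho)^{-1/2}.$$
Fix $c_2$ small and note that $A(N\rho)^{-1/2}=c_2\Gamma(\rho)$. Together with (14), this gives the bound on $G(w)$. The bound on the variation follows from $TV(Ag)\le CA/\rho$. A union bound over the $O(\log N)$ values of $\rho$ completes the proof. ∎

The smallest weights need a separate argument.

**Lemma 4.3** *There is $c_3>0$ such that, with probability at least $1-N^{-2}$, we have $\Delta(\alpha)\ge cN/\log N$ for all admissible $\alpha\le c_3/N$.*

*Proof.* Take $c_3\le1$, so that $h\le N\alpha^2\le\alpha$. Each $\ell_i$ meets $D$, and therefore contains a unit segment inside $\{|x|\le3/2\}$. Let $w$ be the sum of the hat functions at the vertices of the triangles that meet this segment. There are $O(1/h)$ of them, so
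$$Pw(\ell_i)\ge1,\qquad\int w\le Ch,\qquad TV(w)\le C.$$
Keeping only the $i$-th term in (2) gives $Pu(\ell_i)\ge c/(N\alpha)$.

Take a dyadic $\sigma\asymp\log N/N$. By (1) and Theorem A.1, with the stated probability $\mu_N(I_Q)\le C\sigma$ for all $Q\in\mathcal Q_\sigma$. Lemma 4.2 then gives
$$\frac c{N\alpha}\le\mu_N(Pu)\le C\sigma\sum_Q\Big(\frac1\sigma\int_Qu+\int_Q|\nabla u|\Big)\le C(1+\sigma T).$$
For small $c_3$ this implies $\alpha T\ge c/\log N$. ∎

**Proof of Theorem 3.1.** We work on the intersection of the events in Theorems 4.1 and 4.2 and Lemma 4.3. For $1/N\le\alpha\le1$, Lemma 2.1 gives $1/3\le T\le N$. So (5) and (6) apply to $u$, with $T$ in place of $M$.

*Upper bounds.* Taking $w=f_h$ in (4) gives
$$\alpha T+d(u)^2\le CS(\alpha+N^{-2/3})+\nu_N(\psi_u).$$
By Young's inequality, $CT^{4/5}N^{-3/5}\le\frac12\alpha T+C'N^{-3}\alpha^{-4}$. Hence (5) gives
$$\alpha T+d(u)^2\le C(\alpha S+N^{-3}\alpha^{-4}),\qquad N^{-2/3}\le\alpha\le1.\tag{18}$$
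This is the upper bound in (i).

For $1/N\le\alpha\le N^{-2/3}$ we use (6) and
$$C(\log N)^2\sqrt{T/N}\le\tfrac12\alpha T+C'\frac{(\log N)^4}{N\alpha}.$$
Since $SN^{-2/3}\le1/(N\alpha)$ in this range, we get $\Delta\le C(\log N)^4/\alpha$. For $\alpha\le1/N$ we use $\Delta\le N$.

*Lower bounds.* Put $\alpha_*=S^{-1/5}N^{-3/5}$, so that $N^{-3}\alpha_*^{-4}=\alpha_*S$. Let $\alpha$ be admissible with $\log N/N\le\alpha\le c_4\alpha_*$, where $c_4\le1$ will be chosen below.

Take the dyadic $\rho\in[C_1N\alpha^2,2C_1N\alpha^2)$, where $C_1\ge1$. It lies in the range of Theorem 4.2(ii), and $\alpha\sqrt{N/\rho}\le C_1^{-1/2}$. Fixing $C_1$ large, we obtain
$$G(w)-\alpha\,TV(w)\ge c\min\Big\{\frac1{N\alpha},\frac1{N^3\alpha^4}\Big\}-C\alpha_*S .$$
For large $N$ the minimum is at least $c_4^{-4}\alpha_*S$. Fix $c_4$ so small that the last term is absorbed. Then (4) gives
$$d(u)^2+c\min\Big\{\frac1{N\alpha},\frac1{N^3\alpha^4}\Big\}\le\nu_N(\psi_u).\tag{19}$$

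If $\alpha\ge N^{-2/3}$, the minimum is $N^{-3}\alpha^{-4}$. Then (5) forces $T\ge cN^{-3}\alpha^{-5}$, that is,
$$\Delta(\alpha)\ge cN^{-2}\alpha^{-4},\qquad N^{-2/3}\le\alpha\le c_4\alpha_*.\tag{20}$$
For $\alpha\ge c_4\alpha_*$ we have $N^{-2}\alpha^{-4}\le c_4^{-5}KN\alpha$. Since $\Delta\ge N\alpha/3$ for all admissible $\alpha$, part (i) follows.

If $\log N/N\le\alpha\le N^{-2/3}$, the minimum in (19) is $1/(N\alpha)$. Then (6) forces
$$T\ge\frac c{N\alpha^2(\log N)^4},\qquad\text{so}\qquad\Delta\ge\frac c{\alpha(\log N)^4}.$$
If $\alpha$ is admissible and $c_3/N\le\alpha<\log N/N$, the weight $\log N/N$ is admissible too. Monotonicity of $T$ gives $T\ge cN/(\log N)^6$, and hence $\Delta\ge cN/(\log N)^6$. Lemma 4.3 covers the remaining weights. This proves (ii).

In range (ii) the loss is at least $cN^{2/3}/(\log N)^6$. In range (i) its minimum is of order $N^{2/5}$. This gives the last statement. ∎

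## 5 Proof of the Optimality of the Algorithm

We first convert the distance between projections into an error in the image.

**Lemma 5.1** *We have $\|u-f\|_{L^1}\le C(T+S)^{1/3}d(u)^{2/3}$.*

*Proof.* Put $g=u-f$ and $d=d(u)$. Write $Pg=q_1+q_2$, where $q_1$ is the restriction of $Pg$ to $\{Pu\le6b\}$. On that set $Pu+p\le8b$. Off it $Pu-p\ge(Pu+p)/2$. Therefore
$$\|q_1\|_{L^2}^2\le8b\,d^2,\qquad\|q_2\|_{L^1}\le2d^2 .$$

Let $n_\rho$ be the Gaussian kernel of standard deviation $\rho$. Filtered backprojection [14] gives $g*n_\rho=FPg$, where
$$Fq(x)=C\int_0^\pi\big(k_\rho*q(\theta,\cdot)\big)(x\cdot e_\theta)\,d\theta,\qquad\hat k_\rho(t)=|t|e^{-\rho^2t^2/2}.$$
The kernel $k_1$ is bounded and decays like $s^{-2}$, so $\|k_\rho\|_{L^1}=C/\rho$. Hence $\|Fq_2\|_{L^1(\Omega)}\le Cd^2/\rho$. Plancherel's theorem in polar coordinates gives
$$\|Fq_1\|_{L^2}^2\le C\sup_t\big(|t|e^{-\rho^2t^2}\big)\|q_1\|_{L^2}^2\le Cd^2/\rho .$$

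Since $g$ vanishes outside $\Omega$ and $\|g-g*n_\rho\|_{L^1}\le C\rho(T+S)$, we obtain
$$\|g\|_{L^1}\le C\big(\rho(T+S)+d\rho^{-1/2}+d^2\rho^{-1}\big).$$
If $d=0$, let $\rho\to0$. Otherwise take $\rho=(d/(T+S))^{2/3}$. The right side becomes $C(2B+B^2)$ with $B=(T+S)^{1/3}d^{2/3}$. As $\|g\|_{L^1}\le2$, the lemma follows. ∎

**Proof of Theorem 3.2.** We work on the event of Theorem 3.1, and let $u$ and $T$ refer to $\hat\lambda$.

(i) There is an admissible dyadic weight in $[\alpha_*,2\alpha_*]$. By (18) and the definition of $\hat\alpha$,
$$N\hat\alpha T=\Delta(\hat\alpha)\le CN\alpha_*S=CN^{-2}\alpha_*^{-4}.\tag{21}$$
For large $N$, Theorem 3.1(ii) excludes $\hat\alpha\le N^{-2/3}$. Then (20) and (21) give $\hat\alpha\ge c\alpha_*$. Since $T\ge1/3$, (21) also gives $\hat\alpha\le CS\alpha_*$. Thus $\hat\alpha\asymp N^{-3/5}$, with constants depending on $a,b,K$.

As $\hat\alpha\ge c\alpha_*$, (18) gives $T\le CS$ and $d(u)^2\le C\hat\alpha S$. By Lemma 5.1,
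$$\|u-f\|_{L^1}\le C\hat\alpha^{1/3}S^{2/3}.\tag{22}$$
This is the error bound. Off the event the error is at most 2, which contributes at most $2/N$ to the expectation.

(ii) Total variation is lower semicontinuous in $L^1$. So there is $\delta(f)>0$ such that $TV(v)\ge S/2$ whenever $\|v-f\|_{L^1}\le\delta(f)$. By (i), we have $T\ge S/2$ for $N\ge N_1(f,a,b)$. Now (21) gives $\hat\alpha\le C\alpha_*$. Hence $\hat\alpha\asymp\alpha_*$ and $T\asymp S$. The three assertions follow from (21) and (22).

(iii) We use the standard hypercube argument. Take the functions $g_k$ of (15) with a dyadic $\rho\asymp(NK^2)^{-1/5}$. Put $A=c_5K\rho$ and
$$f_t=\pi^{-1}1_D+A\sum_kt_kg_k,\qquad t\in\{-1,1\}^m .$$
We have $TV(f_t)\le2+Cc_5K$. So $f_t\in\mathcal F$ for small $c_5$ and large $N$.

Suppose that $t$ and $t'$ differ in one coordinate. By (15), the Kullback–Leibler divergence between the corresponding laws of the data is at most $CNA^2\rho^3$. This is at most 1 for small $c_5$. Also $\|f_t-f_{t'}\|_{L^1}\asymp A\rho^2$. Theorem A.5 bounds the risk from below by
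$$cmA\rho^2\asymp K\rho\asymp K^{3/5}N^{-1/5}.$$
The proof is complete. ∎

## A Results from Probability Used in the Proofs

Unless a dependence is indicated, the constants in this appendix are absolute, and $N\ge2$.

**Theorem A.1** (Chernoff bound [18]) *Let $Y(\ell)$ be a positive semidefinite $m\times m$ matrix with $\|Y\|\le B$, where $1\le m\le N^2$. With probability at least $1-N^{-8}$,*
$$\|\mu_N(Y)\|\le C\big(\|\mu(Y)\|+B\log N/N\big).$$

For a class $\mathcal G$ of functions, the Rademacher average is
$$R(\mathcal G)=E_\eta\sup_{g\in\mathcal G}\Big|\frac1N\sum_i\eta_ig(\ell_i)\Big|,$$
where the $\eta_i$ are independent random signs. Put $\hat\delta=\sup_{\mathcal G}\|g\|_N$, and let $\mathcal N(t)$ be the number of $\|\cdot\|_N$-balls of radius $t$ needed to cover $\mathcal G$. The classes used above are continuously parametrized by the finite-dimensional vector $\bar v$, so their suprema are measurable.

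**Theorem A.2** (see [13, Chapters 2 and 3] and [3])

(i) *If $\mathcal G$ is the absolutely convex hull of $m$ functions, then $R(\mathcal G)\le C\hat\delta\sqrt{\log(2m)/N}$. Composing any class with an $L$-Lipschitz function that vanishes at 0 multiplies $R$ by at most $2L$.*

(ii) (Dudley) *We have*
$$R(\mathcal G)\le CN^{-1/2}\int_0^{\hat\delta}\sqrt{1+\log\mathcal N(t)}\,dt .$$

(iii) (Symmetrization and Talagrand's inequality) *Suppose that $|g|\le2$ and $\mu(g^2)\le\delta^2$ for all $g\in\mathcal G$. Then $E\hat\delta^2\le\delta^2+C\,ER(\mathcal G)$. Moreover, with probability at least $1-N^{-8}$,*
$$\sup_{\mathcal G}|\nu_N(g)|\le C\Big(ER(\mathcal G)+\delta\sqrt{\frac{\log N}N}+\frac{\log N}N\Big).$$

**Theorem A.3** (Ball and Pajor [1]; see also [21, Theorem 2.6.9]) *Let $y_1,y_2,\dots$ be vectors in a Hilbert space with $\|y_j\|\le\kappa j^{-1/V}$, where $V>0$. Their absolutely convex hull can be covered by at most $\exp\big(C_V(\kappa/t)^{2V/(V+2)}\big)$ balls of radius $t$.*

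After reordering, the hypothesis holds whenever $\sum\|y_j\|^V\le\kappa^V$.

**Theorem A.4** (McDiarmid; see [3]) *Let $\Xi$ be a function of the data that changes by at most $B/N$ when one line is changed. Then $\Xi\ge E\Xi-t$ with probability at least $1-e^{-2Nt^2/B^2}$.*

**Theorem A.5** (Assouad; see [19, Section 2.7]) *Let $f_t$, $t\in\{-1,1\}^m$, be densities such that $\|f_t-f_{t'}\|_{L^1}$ is $\delta$ times the Hamming distance of $t$ and $t'$. Suppose that the laws of the data for neighboring $t,t'$ have Kullback–Leibler divergence at most 1. Then every estimator satisfies $\max_tE\|\tilde f-f_t\|_{L^1}\ge cm\delta$.*
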